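# A direct proof of the semi-supervised PAC-Bayes bound for stochastic feature mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** The risk of a Gibbs classifier splits into a joint error, whose estimation needs labels, and a disagreement, whose estimation does not. Li, Wang, Liu and Lee used this splitting to obtain a semi-supervised PAC-Bayes bound for classifiers that depend on the hidden variables of a generative model. Their bound is explicit and holds for all values of two trade-off parameters. However, the standard proof of such a bound first establishes an implicit inequality for the binary relative entropy and then relaxes it twice. In this paper, we prove the bound directly. We differentiate one exponential moment with respect to its parameter, and find that a single random variable of mean at most one half controls all parameter values. No binomial estimate, Pinsker-type inequality, convexity of a divergence or parameter grid is needed. The proof gives the stated constants and the stated confidence $1-\delta$ for all sample sizes, whereas the original argument, as written, gives $1-2\delta$.

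**Keywords** PAC-Bayes generalization bound · Semi-supervised learning · Stochastic feature mapping

## 1 Introduction

PAC-Bayes bounds control the risk of a stochastic classifier by its empirical risk and its divergence from a prior. They are most convenient for learning when these two quantities enter linearly, with a trade-off parameter that may be chosen after the data are seen. Li et al. (2015) gave a bound of this kind for classifiers built on a stochastic feature mapping. Their main result, Theorem 3 of that paper, uses both labeled and unlabeled data and supplies the objective of their learning algorithm.

For one fixed value of the parameter, linear bounds have short proofs. The work lies in covering all values together, and it is usually done by a detour through the binary relative entropy $\mathrm{kl}$. The semi-supervised bound raises a second difficulty. It adds two estimates, each containing $\delta$, and asserts that the sum holds with probability $1-\delta$. The published proof establishes each estimate with probability $1-\delta$, so a factor of two remains to be recovered.

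In this paper, we settle both points with one observation. The exponential moment $G_t$ used for a fixed parameter $t$ and $n$ examples satisfies

$$G_0=1,\qquad \mathrm{E}\,G_t\le 1,\qquad \partial_tG_t\le n(1-t)_+\,G_t .$$

Hence every $G_t$ is bounded by $1+n\int_0^1(1-s)G_s\,ds$. The integral does not depend on $t$, which gives uniformity. Its mean is at most $1/2$, which gives the factor of two.

This paper makes two contributions:

(1) We give a short, self-contained proof of Theorem 3 of Li et al. (2015), at its stated confidence and for all sample sizes.

(2) We show that small variations of the argument recover their implicit bound and reduce the logarithmic term below that of Thiemann et al. (2017).

Section 2 reviews earlier proofs. Section 3 states a bound for an arbitrary bounded loss, and Sect. 4 applies it to the stochastic classifier. Section 5 compares the proofs and gives the two variations, and Sect. 6 concludes. All proofs are in the Appendix, whose first four parts form the complete proof of the main theorem. Table 1 collects the notation.

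**Table 1** Notation

| Obj. | Description | Obj. | Description |
|---|---|---|---|
| $\mathbf x,\ y$ | Input and label | $\mathbf h$ | Hidden variable |
| $D$ | Data distribution | $f_Q$ | Gibbs classifier |
| $P,\ \pi$ | Priors | $Q,\ \rho$ | Posteriors |
| $S_l$ | The $m_l$ labeled examples | $S$ | All $m$ examples |
| $R,\ e,\ d$ | Risk, joint error, disagreement | $L,\ \hat L$ | True and empirical loss |
| $\mathrm I(\cdot)$ | Indicator | $u_+$ | $\max(u,0)$ |

## 2 Related works

### 2.1 Semi-supervised bounds

The splitting of the Gibbs risk is due to Lacasse et al. (2006), as is the device of estimating its two parts through pairs of classifiers. Both were developed further by Germain et al. (2015) and Masegosa et al. (2020). Li et al. (2015) added the hidden variable. We use the splitting and the pairing unchanged.

### 2.2 PAC-Bayes bounds with a trade-off parameter

Bounds for a parameter fixed in advance appear in Catoni (2007) and McAllester (2013). The latter notes that uniformity in the parameter complicates the proof.

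The shortest earlier proof of the uniform bound that we know follows Keshet et al. (2011) and is given in general form by Thiemann et al. (2017). It is the closest work to ours. It starts from the PAC-Bayes-kl inequality (Seeger 2002), applies $\mathrm{kl}(q\|p)\ge(p-q)^2/(2p)$ for $q<p$, and linearizes the resulting square root. Li et al. (2015) take the same route. Rodríguez-Gálvez et al. (2024) also start from the kl inequality to make Catoni's bound uniform.

There are other ways to obtain uniformity. A union bound covers a finite grid (McAllester 2013), after which the error of rounding the parameter must be estimated. Casado et al. (2024) use the tail of the Cramér transform, and obtain $n-1$ in place of $n$ in the denominator. Jang et al. (2023) obtain stronger inequalities from the regret guarantee of a betting algorithm.

Our ingredients are classical. The moment estimate is the one behind the multiplicative Chernoff bound (Angluin and Valiant 1979), and the change of measure is that of Donsker and Varadhan (1975). Averaging exponential moments over their parameter is the method of mixtures (Robbins 1970). Controlling the supremum of a process through an endpoint and the variation of its path is familiar from testing with a nuisance parameter (Davies 1987). What we have not seen elsewhere is the use of the differential inequality above to make a PAC-Bayes bound uniform.

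## 3 Uniform bound from one exponential moment

The *problem* of this section is to bound a true loss for all posteriors and all trade-off parameters on a single event. Our *method* is to apply Markov's inequality to a bound on the total increase of the exponential moment.

### 3.1 Formulation

Let $z,z_1,\dots,z_n$ be independent and identically distributed, with $n\ge1$. Let $c(\omega,z)\in[0,1]$ be a loss indexed by $\omega\in\Omega$, and write

$$L(\omega)=\mathrm E_z\,c(\omega,z),\qquad \hat L(\omega)=\frac1n\sum_{i=1}^n c(\omega,z_i).$$

For distributions on $\Omega$, put $\mathrm{KL}(\rho\|\pi)=\mathrm E_\rho\ln\frac{d\rho}{d\pi}$, with value $+\infty$ if the density does not exist. An expectation without a subscript is over the data. As usual, losses, classifiers and density ratios are taken to be jointly measurable in their arguments.

### 3.2 Bound for a bounded loss

**Theorem 1** *Fix a distribution $\pi$ on $\Omega$ and $\delta\in(0,1]$. With probability at least $1-\delta/2$, every distribution $\rho$ on $\Omega$ satisfies*

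$$\mathrm E_\rho L\le\inf_{\lambda>1/2}\frac1{1-\frac1{2\lambda}}\left[\mathrm E_\rho\hat L+\frac\lambda n\left(\mathrm{KL}(\rho\|\pi)+\ln\frac{n+1}\delta\right)\right].\tag{1}$$

The Appendix contains the proof. Note that the failure probability is $\delta/2$, although the logarithm contains $\delta$.

## 4 Stochastic classifier and generalization bound

The *problem* is now to bound the risk of a classifier with a hidden variable. Our *method* is to collect all of its random choices into the index $\omega$ of Theorem 1.

### 4.1 Stochastic classifier with hidden variables

We work in the setting of Li et al. (2015, Sect. 4). Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$, let $\mathcal H$ be a space of hidden variables, and let $\mathcal F$ be a space of classifiers $f:\mathcal X\times\mathcal H\to\{-1,+1\}$. Their classifiers $\mathrm{sign}[\mathbf w\cdot\phi(\mathbf x,\mathbf h)]$ are one example.

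The prior consists of a distribution $P(f)$ and a generative model $P(\mathbf x)P(\mathbf h\mid\mathbf x)$, both fixed before the data are drawn. The law $P(\mathbf x)$ may or may not be the input marginal of $D$. A posterior consists of a distribution $Q(f)$ and a conditional distribution $Q(\mathbf h\mid\mathbf x)$. The Gibbs classifier $f_Q$ draws $f\sim Q(f)$ and, independently, $\mathbf h\sim Q(\mathbf h)=\mathrm E_{P(\mathbf x)}Q(\mathbf h\mid\mathbf x)$.

### 4.2 Classification risk

Let $f_1,f_2\sim Q(f)$, $\mathbf h\sim Q(\mathbf h)$ and $(\mathbf x,y)\sim D$ be independent. Abbreviate $f_k(\mathbf x,\mathbf h)$ to $f_k$, and consider the three losses

$$c_R=\mathrm I(f_1\ne y),\qquad c_e=\mathrm I(f_1\ne y)\,\mathrm I(f_2\ne y),\qquad c_d=\mathrm I(f_1\ne f_2).\tag{2}$$

Their expectations are the risk $R_D(f_Q)$, the joint error $e_D(f_Q)$ and the disagreement $d_D(f_Q)$. Replacing $D$ by the empirical distribution of a sample $T$ defines $R_T(f_Q)$, $e_T(f_Q)$ and $d_T(f_Q)$. The last of these uses no labels.

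**Lemma 1** (Lacasse et al. 2006) *Every posterior satisfies $R_D(f_Q)=e_D(f_Q)+\frac12d_D(f_Q)$.*

For completeness, the Appendix includes the short proof.

### 4.3 Generalization bound

For $\ell\in\{R,e,d\}$, with $\alpha_R=1$ and $\alpha_e=\alpha_d=2$, define

$$\mathrm{KL}_\ell(Q\|P)=\alpha_\ell\,\mathrm{KL}(Q(f)\|P(f))+\mathrm E_{P(\mathbf x)}\mathrm{KL}\big(Q(\mathbf h\mid\mathbf x)\,\|\,P(\mathbf h\mid\mathbf x)\big).$$

The next statement is Theorem 2 of Li et al. (2015) with the failure probability halved.

**Theorem 2** *Fix $D,\mathcal F,\mathcal H,P$ as above, $\ell\in\{R,e,d\}$ and $\delta\in(0,1]$. Let $T$ consist of $n\ge1$ independent draws from $D$, whose labels are not needed if $\ell=d$. With probability at least $1-\delta/2$, every posterior $Q$ satisfies*

$$\ell_D(f_Q)\le\inf_{\lambda>1/2}\frac1{1-\frac1{2\lambda}}\left[\ell_T(f_Q)+\frac\lambda n\left(\mathrm{KL}_\ell(Q\|P)+\ln\frac{n+1}\delta\right)\right].$$

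The Appendix shows that this is a special case of Theorem 1.

Now let $S_l$ consist of $m_l\ge1$ independent draws from $D$. Let $S_u$ consist of $m_u\ge0$ further independent draws from its input marginal. Put $S=S_l\cup S_u$, counted with multiplicity, and $m=m_l+m_u$. We arrive at the main theorem.

**Theorem 3** (Li et al. 2015, Theorem 3) *Fix $D,\mathcal F,\mathcal H,P$ as above and $\delta\in(0,1]$. With probability at least $1-\delta$, every posterior $Q$ satisfies*

$$\begin{aligned}R_D(f_Q)\le{}&\inf_{\lambda_l>1/2}\frac1{1-\frac1{2\lambda_l}}\left[e_{S_l}(f_Q)+\frac{\lambda_l}{m_l}\left(\mathrm{KL}_e(Q\|P)+\ln\frac{m_l+1}\delta\right)\right]\\&+\inf_{\lambda_u>1/2}\frac{1/2}{1-\frac1{2\lambda_u}}\left[d_S(f_Q)+\frac{\lambda_u}m\left(\mathrm{KL}_d(Q\|P)+\ln\frac{m+1}\delta\right)\right].\end{aligned}$$

The proof, given in the Appendix, adds two instances of Theorem 2.

**Remarks** The risks here are those of Eqs. (7)–(8) of Li et al. (2015), in which $\mathbf h$ is drawn independently of the input being classified. Their algorithm instead samples from $Q(\mathbf h\mid\mathbf x_i)$ and refits the generative model. We prove their theorem and make no claim about those further steps.

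## 5 Discussions

### 5.1 Direct proof versus the route through kl

Both proofs use Lemma 1, Markov's inequality, a change of measure and a union of two events. Table 2 lists what else each needs when written from first principles.

**Table 2** Remaining ingredients of the two proofs of Theorem 3

| Task | Route through kl | This paper |
|---|---|---|
| Exponential moment | Binomial sum and entropy bound on its terms | $e^{-u}\le1-u+u^2/2$ |
| Averaging over the posterior | Joint convexity of kl | Linearity |
| All $\lambda$ together | Refined Pinsker inequality, then linearization of a square root | Integrating one derivative |
| Hidden variable | Additivity and joint convexity of KL | Logarithm of a product |
| Confidence $1-\delta$ | A sharper moment estimate | $\int_0^1(1-s)\,ds=\frac12$ |

For the last row, one could replace Seeger's moment bound $n+1$ by the bound $2\sqrt n$ of Maurer (2004), which rests on Stirling's formula. This saves the factor of two only when $2\sqrt n\le(n+1)/2$, that is, when $n\ge14$. Smaller samples would need a separate argument. The direct proof has no such cases. It is the elementary proof for a fixed parameter with one step added, namely Eqs. (4)–(5) below.

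### 5.2 Two variations

Neither result in this subsection is used for Theorem 3, and both are proved at the end of the Appendix. The first comes from estimating the derivative in mean instead of pointwise.

**Proposition 1** *In the setting of Theorem 1, with probability at least $1-\delta$, Eq. (1) holds for every $\rho$ with $\ln\frac{n+1}\delta$ replaced by $\ln\big(1+\frac{\sqrt n}{4\delta}\big)$.*

Since $1+\frac{\sqrt n}{4\delta}<\frac{2\sqrt n}\delta$, this implies the PAC-Bayes-$\lambda$ inequality of Thiemann et al. (2017) without Maurer's estimate.

The second variation concerns Theorem 1 of Li et al. (2015), the implicit bound that our proof bypasses. It follows by applying the same argument to a betting product of the kind used by Jang et al. (2023). Write $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$.

**Proposition 2** *In the setting of Theorem 2, with probability at least $1-\delta$, every posterior $Q$ satisfies*

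$$\ell_D(f_Q)\le\sup\left\{\epsilon:\mathrm{kl}(\ell_T(f_Q)\|\epsilon)\le\frac1n\left(\mathrm{KL}_\ell(Q\|P)+\ln\frac{n+1}\delta\right)\right\}.$$

Thus one method covers all three theorems of that paper. For this intermediate statement alone, our argument is about as long as Seeger's.

## 6 Conclusions

We have proved the semi-supervised bound of Li et al. (2015) with its stated constants and confidence, without passing through the binary relative entropy. The exponential moment starts at one, and its growth in the parameter is controlled by the moment itself. One application of Markov's inequality therefore covers all posteriors and all trade-off parameters, with enough room to combine the labeled and unlabeled estimates.

## Appendix

### Proof of Theorem 1

For $t\ge0$, define the following function of $\omega$ and the data:

$$G_t=\exp\left\{n\left[\left(t-\tfrac{t^2}2\right)L-t\hat L\right]\right\}.$$

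Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and $c^2\le c$, every $\omega$ satisfies

$$\mathrm E_z\,e^{-tc(\omega,z)}\le1-\left(t-\tfrac{t^2}2\right)L\le e^{-(t-t^2/2)L}.\tag{3}$$

By independence, $\mathrm E\,G_t\le1$. Next, $G_0=1$, and $0\le L\le1$ and $\hat L\ge0$ give

$$\partial_tG_t=n\big[(1-t)L-\hat L\big]G_t\le n(1-t)_+\,G_t.\tag{4}$$

Integrating in $t$ and averaging over $\pi$, we obtain, for all $t\ge0$,

$$\mathrm E_\pi G_t\le1+nZ,\qquad\text{where } Z=\int_0^1(1-s)\,\mathrm E_\pi G_s\,ds.\tag{5}$$

By Tonelli's theorem, $\mathrm EZ\le\frac12$. By Markov's inequality, $Z\le1/\delta$ with probability at least $1-\delta/2$. This event involves neither $t$ nor $\rho$.

On this event, take any $t\ge0$ and any $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$, since otherwise Eq. (1) is trivial. Jensen's inequality for the logarithm gives

$$\mathrm E_\rho\ln G_t-\mathrm{KL}(\rho\|\pi)=\mathrm E_\rho\ln\frac{G_t}{d\rho/d\pi}\le\ln\mathrm E_\pi G_t.\tag{6}$$

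By Eq. (5), $\mathrm E_\pi G_t\le1+n/\delta\le(n+1)/\delta$. Therefore

$$nt\left[\left(1-\tfrac t2\right)\mathrm E_\rho L-\mathrm E_\rho\hat L\right]\le\mathrm{KL}(\rho\|\pi)+\ln\frac{n+1}\delta.$$

For each $\lambda>1/2$, put $t=1/\lambda$ and solve for $\mathrm E_\rho L$. This gives Eq. (1). ∎

### Proof of Lemma 1

Let $a_k=\mathrm I(f_k\ne y)$. There are only two labels, so $c_d=(a_1-a_2)^2=a_1+a_2-2c_e$. Taking expectations gives $d_D=2R_D-2e_D$. ∎

### Proof of Theorem 2

We may assume $\mathrm{KL}_\ell(Q\|P)<\infty$. Let $\omega=(f_1,f_2,\mathbf x',\mathbf h)$, where $\mathbf x'$ is an auxiliary input used only to generate $\mathbf h$. Set

$$\pi=P(f_1)P(f_2)P(\mathbf x')P(\mathbf h\mid\mathbf x'),\qquad\rho=Q(f_1)Q(f_2)P(\mathbf x')Q(\mathbf h\mid\mathbf x'),$$

omitting $f_2$ when $\ell=R$. The factor $P(\mathbf x')$ cancels in $d\rho/d\pi$, and the logarithms of the remaining ratios add. Hence $\mathrm{KL}(\rho\|\pi)=\mathrm{KL}_\ell(Q\|P)$.

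Under $\rho$, the variable $\mathbf h$ has law $Q(\mathbf h)$ and is independent of the classifiers. For the loss $c_\ell$ of Eq. (2), we thus have $\mathrm E_\rho L=\ell_D(f_Q)$ and $\mathrm E_\rho\hat L=\ell_T(f_Q)$. Now apply Theorem 1. ∎

### Proof of Theorem 3

Apply Theorem 2 to $e$ on $S_l$ and to $d$ on $S$. Each conclusion fails with probability at most $\delta/2$, so both hold with probability at least $1-\delta$. The overlap of the two samples does not affect this union bound. Add the first inequality to half of the second, and use Lemma 1. ∎

### Proof of Proposition 1

Let $V=\mathrm E_\pi\int_0^1(\partial_sG_s)_+\,ds$. By Eq. (4), $G_t$ is nonincreasing for $t\ge1$, so $\mathrm E_\pi G_t\le1+V$ for all $t\ge0$.

Fix $\omega$ and $s\in[0,1]$. Let $\tilde{\mathrm E}$ denote expectation when the $z_i$ are independent with density $e^{-sc}/\mathrm E_ze^{-sc}$ relative to their original law. By Eq. (3), $G_s$ is at most the joint density of this tilted sample. The tilted mean of the loss is

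$$\mu=\frac{\mathrm E_z[c\,e^{-sc}]}{\mathrm E_z\,e^{-sc}}\ge e^{-s}L\ge(1-s)L.$$

Under $\tilde{\mathrm E}$, the average $\hat L$ has mean $\mu$ and variance at most $1/(4n)$. The equality in Eq. (4) and the Cauchy–Schwarz inequality give

$$\mathrm E(\partial_sG_s)_+\le n\,\tilde{\mathrm E}(\mu-\hat L)_+=\frac n2\,\tilde{\mathrm E}|\mu-\hat L|\le\frac{\sqrt n}4.$$

Thus $\mathrm EV\le\sqrt n/4$, and $V\le\sqrt n/(4\delta)$ with probability at least $1-\delta$. Conclude from Eq. (6) as before. ∎

### Proof of Proposition 2

Take $\omega,\pi,\rho$ and $c=c_\ell$ as in the proof of Theorem 2. For $0\le t<1$, put $a_i=c(\omega,z_i)$ and

$$g_t(a)=\frac{1-ta}{1-tL},\qquad W_t=\prod_{i=1}^ng_t(a_i).$$

The factors are positive and independent, with mean one. Moreover, $W_0=1$ and

$$\partial_tg_t(a)=\frac{L-a}{(1-tL)^2}\le\frac{1-a}{(1-tL)^2}.$$

The product rule gives $\mathrm E(\partial_tW_t)_+\le n(1-L)/(1-tL)^2$. The integral of this bound over $[0,1)$ is $n$ if $L<1$ and $0$ if $L=1$. So $V=\mathrm E_\pi\int_0^1(\partial_sW_s)_+\,ds$ has mean at most $n$. With probability at least $1-\delta$, we therefore have $\mathrm E_\pi W_t\le1+V\le(n+1)/\delta$ for all $t\in[0,1)$.

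Work on this event, and write $p=\mathrm E_\rho L$ and $q=\mathrm E_\rho\hat L$. Concavity gives $\ln(1-ta)\ge a\ln(1-t)$ and $\mathrm E_\rho\ln(1-tL)\le\ln(1-tp)$. Equation (6), with $W_t$ in place of $G_t$, then yields

$$q\ln(1-t)-\ln(1-tp)\le\frac1n\left(\mathrm{KL}_\ell(Q\|P)+\ln\frac{n+1}\delta\right).$$

If $p\le q$, the claim holds because $\epsilon=q$ is admissible in the supremum. If $0<q<p<1$, the left side equals $\mathrm{kl}(q\|p)$ at $t=\frac{p-q}{p(1-q)}$. If $q<p$ with $q=0$ or $p=1$, it tends to $\mathrm{kl}(q\|p)$ as $t\uparrow1$. In the last two cases $\epsilon=p$ is admissible, and the claim follows. ∎
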